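# A Short Convergence Proof for a Decentralized Multi-Objective Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algorithm of Blondin and Hale, agents average their priorities over a family of convex objectives, and use these priorities as communication weights in a projected gradient method. The weight matrices vary in time and need not be doubly stochastic. The main theorem about this algorithm states that all agents converge to one minimizer of the sum of objectives weighted by the average priorities. This paper gives a short, self-contained proof. One elementary inequality for an averaging step is applied first to the priorities and then to the decision variables. Agreement and optimality then follow together from one telescoping sum, without any estimate on products of stochastic matrices. The proof also avoids an invalid summation in the original argument, and it gives convergence rates with polynomial constants. Exactly solvable examples show the role of the weights and of the step sizes.

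## 1 Introduction

Many methods of multi-agent optimization alternate local averaging with local gradient steps [2,3]. With doubly stochastic weights, they minimize the plain sum of the agents' objectives. Blondin and Hale [1] introduced a variant in which each agent has its own priorities over the objectives, and the agents negotiate these priorities while they optimize. Different initial priorities then select different Pareto optimal points. A recent account of the method is in [4, Section 3.2].

The main result of [1] is Theorem 4.2, which asserts convergence of all iterates to a common optimal point. (Numbering refers to the arXiv version.) Its proof, the only one known to us, follows the scheme of Nedić, Ozdaglar and Parrilo [3]. That scheme has five stages: *i)* prove geometric convergence of products of the weight matrices, *ii)* expand the iterates in these products and in past gradients and projection errors, *iii)* bound the resulting convolution sums, *iv)* deduce that the disagreement, weighted by the step sizes, is summable, and *v)* insert this into a recursion for the distance to an optimal point.

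Related work treats row-stochastic weights in general. For a fixed matrix, the method is known to minimize the sum weighted by the Perron vector [5, Lemma 3], a bias that is removed in [6] by rescaling gradients. For time-varying matrices the iterates can fail to converge [5, Theorem 1], so a proof must use some special property of the weights in [1]. The analysis in [5] also goes through matrix products and convolution sums.

This paper proves the theorem with stage *v)* alone. The following points make this possible:

- Averaging lowers the mean squared distance to any point by a multiple of the squared disagreement. The usual recursion discards this gain through Jensen's inequality. We keep it, and it absorbs every error term that is linear in the disagreement.
- If agent $i$ is weighted by its average priority $\bar w_i$, the limiting weight of the edge $(i,j)$ becomes $\bar w_i\bar w_j$, which is symmetric. The lack of double stochasticity then costs only one more error term of that kind.
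- The priority errors therefore only need to be square-summable, and this follows from the same averaging inequality.

The ingredients have precedents. The averaging inequality is a crude form of estimates of Touri and Nedić [7, Theorem 3] and Nedić and Liu [8, Lemmas 2 and 3]. Absorbing a cross term into a negative squared residual is familiar from random projection methods [9]. The edge symmetry is the detailed balance relation for Markov chains, and the final passage to the limit is the standard quasi-Fejér argument, as used in [3]. The contribution here is their combination, which removes stages *i)*–*iv)*. No result from these papers is assumed.

Section 2 fixes the graph notation, and Section 3 describes the problem and the algorithm. Section 4 proves convergence and derives rates. Section 5 gives examples, and Section 6 concludes. The two lemmas are proved in the Appendix.

## 2 Graph theory and multi-agent interactions

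There are $m\ge2$ agents, indexed by $[m]=\{1,\dots,m\}$. They communicate over a connected undirected graph $G=([m],E)$ without self-loops. We regard $E$ as a set of ordered pairs, so that $(i,j)\in E$ exactly when $(j,i)\in E$. Let $N_i=\{j:(i,j)\in E\}$ and $\Delta_{\max}=\max_i|N_i|$.

A matrix $B=(b^i_j)$ is *stochastic* if its entries are nonnegative and $\sum_j b^i_j=1$ for each $i$. All norms are Euclidean. The *disagreement* of a family of vectors $u=(u^1,\dots,u^m)$ is

$$D(u)=\max_{i,j}\|u^i-u^j\|.$$

By the triangle inequality, every convex combination of these vectors lies within $D(u)$ of each $u^i$.

## 3 Multi-agent optimization model

This section recalls the model of [1].

### 3.1 Problem Formulation

**Assumption 1.** Each objective $f_i:\mathbb R^n\to\mathbb R$ is convex and of class $C^1$. △

**Assumption 2.** The agents share a nonempty compact convex constraint set $X\subset\mathbb R^n$. △

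Agent $i$ starts with a priority vector $w^i(0)\in\mathbb R^m$ whose entries are positive and sum to 1. Put

$$\bar w=\frac1m\sum_{i=1}^m w^i(0),\qquad \eta=\min_{i,j}w^i_j(0)>0.$$

**Problem 3.1.** Minimize $f(x)=\sum_{i=1}^m\bar w_if_i(x)$ over $x\in X$. ◇

By compactness, the minimum $f^*$ is attained on a nonempty set $X^*$. Let $R$ be the diameter of $X$, and let $L=\max_i\max_{x\in X}\|\nabla f_i(x)\|$. Each $f_i$ is then $L$-Lipschitz on $X$.

### 3.2 Update Law

Fix $0<c<1/\Delta_{\max}$, step sizes $\alpha_k>0$, and arbitrary initial points $x^i(0)\in\mathbb R^n$. The algorithm is

$$w^i(k+1)=w^i(k)+c\sum_{j\in N_i}\big(w^j(k)-w^i(k)\big),\tag{1}$$

$$a^i_j(k)=\begin{cases}w^i_j(k)& j\in N_i,\\ 1-\sum_{l\in N_i}w^i_l(k)& j=i,\\ 0&\text{otherwise,}\end{cases}\tag{2}$$

$$v^i(k)=\sum_{j=1}^m a^i_j(k)\,x^j(k),\tag{3}$$

$$x^i(k+1)=\Pi_X\big[v^i(k)-\alpha_kd_i(k)\big],\tag{4}$$

where $d_i(k)=\nabla f_i(x^i(k))$ and $\Pi_X$ is the Euclidean projection onto $X$.

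The matrix $P$ of the update (1) has the entry $c$ on each edge and the entries $1-c|N_i|$ on the diagonal. It is symmetric and stochastic, and these entries are at least

$$\theta=\min\{c,\,1-c\Delta_{\max}\}>0.$$

Hence the mean of $w^1(k),\dots,w^m(k)$ is always $\bar w$, and each $w^i(k)$ is a convex combination of the initial priority vectors. In particular, the entries of $w^i(k)$ and of $\bar w$ are at least $\eta$ and sum to 1. It follows that $A(k)=(a^i_j(k))$ is stochastic, with

$$a^i_j(k)\ge w^i_j(k)\ge\eta\qquad\text{for } j\in N_i\cup\{i\}.\tag{5}$$

## 4 Convergence of the algorithm

The first lemma is Jensen's inequality with its deficit retained.

**Lemma 4.1.** *Let $B$ be stochastic, with $b^i_j\ge\beta>0$ whenever $j\in N_i\cup\{i\}$. Let $p_1,\dots,p_m\ge\mu>0$. Then, for all vectors $u^1,\dots,u^m,z$ in a Euclidean space,*

$$\sum_i p_i\Big\|\sum_j b^i_ju^j-z\Big\|^2\le\sum_{i,j}p_ib^i_j\|u^j-z\|^2-\frac{\mu\beta}{2m^2}D(u)^2.$$

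*Proof.* See the Appendix.

Applied to (1), this lemma controls the disagreement of the priorities, $\delta_k=D(w^1(k),\dots,w^m(k))$.

**Lemma 4.2.** *We have $|w^i_j(k)-\bar w_j|\le\delta_k$ for all $i,j,k$, and $\sum_{k\ge0}\delta_k^2\le 2m^3/\theta$.*

*Proof.* See the Appendix.

Applied to (3), Lemma 4.1 gives the main result, which is Theorem 4.2 of [1].

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and suppose that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then there is a point $x^*\in X^*$ such that the iterates of (1)–(4) satisfy*

$$\lim_{k\to\infty}\|x^i(k)-x^*\|=0\qquad\text{for every } i.$$

*Proof.* Fix $z\in X$ and an agent $\ell$. Let $k\ge1$, so that all $x^i(k)$ and $v^i(k)$ lie in $X$. We omit the argument $k$ where no confusion can arise, and write

$$r_i=\|x^i-z\|^2,\qquad V_k(z)=\sum_i\bar w_ir_i,\qquad D_k=D(x^1,\dots,x^m),\qquad\kappa=\frac{\eta^2}{2m^2}.$$

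*The averaging step.* The sum $\sum_{(i,j)\in E}\bar w_i\bar w_j(r_j-r_i)$ vanishes, because the terms $(i,j)$ and $(j,i)$ cancel. Also,

$$|r_j-r_i|=|\langle x^j-x^i,\;x^j+x^i-2z\rangle|\le2RD_k.$$

By (2) and Lemma 4.2, it follows that

$$\begin{aligned}\sum_{i,j}\bar w_ia^i_jr_j-V_k(z)&=\sum_{(i,j)\in E}\bar w_iw^i_j\,(r_j-r_i)\\&=\sum_{(i,j)\in E}\bar w_i(w^i_j-\bar w_j)(r_j-r_i)\le2mR\,\delta_kD_k.\end{aligned}$$

By (5), Lemma 4.1 applies with $B=A(k)$, $p=\bar w$ and $\beta=\mu=\eta$. It gives

$$\sum_i\bar w_i\|v^i-z\|^2\le V_k(z)-\kappa D_k^2+2mR\,\delta_kD_k.\tag{6}$$

*The gradient step.* Both $v^i$ and $x^\ell$ lie within $D_k$ of $x^i$. Convexity and the Lipschitz bound therefore give

$$\langle d_i,v^i-z\rangle\ge f_i(x^i)-f_i(z)-LD_k\ge f_i(x^\ell)-f_i(z)-2LD_k.\tag{7}$$

Projection onto $X$ does not increase the distance to $z$. Expanding $\|v^i-\alpha_kd_i-z\|^2$, we obtain

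$$\|x^i(k+1)-z\|^2\le\|v^i-z\|^2-2\alpha_k\big(f_i(x^\ell)-f_i(z)\big)+4L\alpha_kD_k+L^2\alpha_k^2.$$

Multiply by $\bar w_i$, sum over $i$, and use (6). The two terms linear in $D_k$ have the form $tD_k$, with $t=4L\alpha_k$ and $t=2mR\delta_k$. Bounding each by $\kappa D_k^2/4+t^2/\kappa$ yields

$$V_{k+1}(z)+\frac\kappa2D_k^2+2\alpha_k\big(f(x^\ell(k))-f(z)\big)\le V_k(z)+e_k,\tag{8}$$

where

$$e_k=L^2\alpha_k^2+\frac{16L^2\alpha_k^2+4m^2R^2\delta_k^2}{\kappa}.$$

By Lemma 4.2 and the hypothesis on the step sizes, $\sum_ke_k<\infty$.

*The limit.* For $z\in X^*$, all three terms on the left of (8) are nonnegative. Summing over $k$ gives

$$\sum_{k\ge1}D_k^2<\infty,\qquad\sum_{k\ge1}\alpha_k\big(f(x^\ell(k))-f^*\big)<\infty.$$

Thus $D_k\to0$ and, since $\sum_k\alpha_k=\infty$, we have $\liminf_kf(x^\ell(k))=f^*$. By compactness and continuity, some subsequence $x^\ell(k_s)$ converges to a point $x^*\in X^*$. Because $D_k\to0$, we also have $V_{k_s}(x^*)\to0$. Now (8) with $z=x^*$ gives

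$$\sup_{k\ge k_s}V_k(x^*)\le V_{k_s}(x^*)+\sum_{k\ge k_s}e_k,$$

and the right side tends to 0 as $s\to\infty$. Since $\eta\|x^i(k)-x^*\|^2\le V_k(x^*)$, every agent converges to $x^*$. □

**Remark 4.1.** The condition $\sum_k\alpha_k=\infty$ is invoked in the proof of [1, Theorem 4.2], although it is missing from the statement. Section 5.3 shows that it is necessary. The monotonicity of the step sizes assumed in [1] is not needed.

**Remark 4.2.** Two other readings of the update law occur in [1], and the proof covers both. The appendix of [1] evaluates the gradient at $v^i(k)$. In that case (7) holds with $f_i(v^i)-f_i(z)$ as its middle expression. Equation (4) of [1] builds $A(k)$ from the priorities at time $k-1$. In that case $\delta_{k-1}$ replaces $\delta_k$.

Inequality (8) was derived without any condition on the step sizes, so it also gives finite-time bounds.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let the step sizes be any positive numbers. For $T\ge1$, put*

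$$\hat x^\ell(T)=\frac{\sum_{k=1}^T\alpha_kx^\ell(k)}{\sum_{k=1}^T\alpha_k},\qquad S_T=R^2+\frac{8m^5R^2}{\kappa\theta}+\frac{17L^2}{\kappa}\sum_{k=1}^T\alpha_k^2,$$

*where $\kappa=\eta^2/(2m^2)$. Then, for every agent $\ell$,*

$$f(\hat x^\ell(T))-f^*\le\frac{S_T}{2\sum_{k=1}^T\alpha_k},\qquad\sum_{k=1}^TD_k^2\le\frac{2S_T}{\kappa}.$$

*Proof.* Let $z\in X^*$. Since $V_1(z)\le R^2$ and $\kappa\le1$, Lemma 4.2 gives $V_1(z)+\sum_{k=1}^Te_k\le S_T$. Summing (8), we get

$$\frac\kappa2\sum_{k=1}^TD_k^2+2\sum_{k=1}^T\alpha_k\big(f(x^\ell(k))-f^*\big)\le S_T.$$

Both sums are nonnegative, and convexity of $f$ finishes the proof. □

As in [1], the bounds worsen when the smallest initial priority $\eta$ is small. Here the constants are polynomial in $m$, $1/\eta$ and $1/\theta$, whereas the constant of [1, Lemma 4.3] exceeds $\eta^{-(m-1)}$. These bounds are cumulative in time. They differ from the pointwise estimates of [1, Theorems 4.1 and 4.3], which are neither used nor reproved here.

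## 5 Numerical examples

The following three scenarios have $n=1$ and can be solved exactly. The first two use any step sizes allowed by Theorem 4.1.

### 5.1 First scenario

This scenario shows how the priorities select the limit. Take two agents, with $X=[0,1]$, $f_1(x)=x^2$ and $f_2(x)=(x-1)^2$. By Theorem 4.1, both agents converge to $\bar w_2$. The initial priorities $(0.9,0.1)$ and $(0.5,0.5)$ give the limit $0.3$, while the unweighted sum is minimized at $0.5$. The set $X^*$ in the theorem must therefore be understood with the weights $\bar w$.

### 5.2 Second scenario

This scenario shows why $V_k$ is weighted. Take the path $1-2-3$, with $X=[0,1]$, all $f_i=0$, and all priority vectors equal to $(0.8,0.1,0.1)$. Then $L=0$, the point $0$ is optimal, and

$$A(k)=\begin{pmatrix}0.9&0.1&0\\0.8&0.1&0.1\\0&0.1&0.9\end{pmatrix}.$$

Start from $x(0)=(1,1,0)$, so that $x(1)=(1,0.9,0.1)$. The quantity $\sum_i\bar w_ix^i(k)=0.9$ is conserved, so the common limit of the agents is $0.9$. Hence $\sum_i|x^i(k)|^2\to2.43$.

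Inequality (27) of [1], with $K=1$ and $x^*=0$, would bound this limit by $\sum_{i,j}a^i_j|x^j(1)|^2=1.953$. That inequality is obtained by telescoping unweighted squared distances, a step that is justified for doubly stochastic matrices but fails here. The weighted estimate (6) takes its place.

### 5.3 Third scenario

This scenario shows that the step sizes cannot be summable. Suppose that $\sigma=\sum_{k\ge0}\alpha_k<\infty$. Take $X=[0,\sigma+1]$, and let $f_i(x)=x$ and $x^i(0)=\sigma+1$ for all $i$. Then $x^i(k)=\sigma+1-\sum_{r<k}\alpha_r\to1$, but the only minimizer is $0$.

## 6 Conclusions

The convergence theorem of Blondin and Hale follows from the single recursion (8). The network enters only through two facts. Connectivity makes each averaging step gain a multiple of the squared disagreement, and undirectedness makes the terms weighted by $\bar w_i\bar w_j$ cancel.

Both facts concern one time step. The same proof therefore applies when the graph changes with $k$, provided that every graph is connected and undirected, with maximum degree less than $1/c$. It also applies to nondifferentiable convex $f_i:\mathbb R^n\to\mathbb R$, with subgradients in place of gradients, since these are bounded on $X$.

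## Appendix

*Proof of Lemma 4.1.* Put $y^i=\sum_jb^i_ju^j$. Expanding $\|(u^j-y^i)+(y^i-z)\|^2$ and using $\sum_jb^i_j(u^j-y^i)=0$ gives

$$\|y^i-z\|^2=\sum_jb^i_j\|u^j-z\|^2-\sum_jb^i_j\|u^j-y^i\|^2.\tag{9}$$

Two agents that attain $D(u)$ are joined by a path with fewer than $m$ edges. Some edge $(i,l)$ therefore satisfies $\|u^i-u^l\|\ge D(u)/m$. For this $i$, the last sum in (9) is at least

$$\beta\big(\|u^i-y^i\|^2+\|u^l-y^i\|^2\big)\ge\frac\beta2\|u^i-u^l\|^2\ge\frac{\beta}{2m^2}D(u)^2.$$

For every other $i$, that sum is nonnegative. Multiplying (9) by $p_i\ge\mu$ and summing over $i$ proves the lemma. □

*Proof of Lemma 4.2.* The vector $\bar w$ is the mean of the $w^j(k)$, so $\|w^i(k)-\bar w\|\le\delta_k$. This gives the first claim. Next, apply Lemma 4.1 with $B=P$, $\beta=\theta$, $p_i=\mu=1$ and $z=0$. The columns of $P$ sum to 1, so

$$\frac{\theta}{2m^2}\delta_k^2\le\sum_i\|w^i(k)\|^2-\sum_i\|w^i(k+1)\|^2.$$

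Summing over $k$ and using $\|w^i(0)\|\le1$ gives the second claim. □
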